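# LEXICOGRAPHIC LINEAR BANDITS WITH PREFERENCE FEEDBACK: NEARLY TIGHT PRIORITY-BASED REGRET WITHOUT A TRADE-OFF PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear bandits with $m$ lexicographically ordered objectives and changing arm sets in $\mathbb R^d$. With noisy rewards, the known $\widetilde O(d\sqrt T)$ guarantee needs a bound $\lambda$ on the trade-offs between objectives. Without such a bound, the priority-based regret is $\Omega(T^{2/3})$. We determine the minimax priority-based regret when the agent observes preferences instead of rewards. If it plays two of at most $K$ arms and is told which is better, with the answer flipped at a known constant rate, the regret is $\widetilde\Theta(\sqrt{dKT})$ for $d\ge5$ and $T\ge dK$. If it is shown the best arm after each round, the regret over compact arm sets is $\Theta(d\log T)$ for $d\ge13$ and $T\ge d^2$, although one objective admits regret independent of $T$. The upper bounds hold for every objective and involve neither $\lambda$ nor $m$. The lower bounds need only two objectives. Our algorithms are not efficient, and this is unavoidable under the Learning with Errors assumption: no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$, even with two objectives and two arms per round, when the arms may have growing precision.

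## 1 INTRODUCTION

Many decisions are judged by criteria of unequal rank. In radiotherapy, for example, a lower clinical goal is pursued only among plans that are best for the higher ones (Jee et al., 2007). Hüyük & Tekin (2021) brought such priorities to multi-armed bandits, and Anonymous (n.d.) introduced the linear version that we study.

There are unknown vectors $\theta^1,\dots,\theta^m$ and compact arm sets $\mathcal D_1,\dots,\mathcal D_T$, all in the unit ball of $\mathbb R^d$ and fixed in advance. We write $a\succ b$ if the first nonzero number among $\langle\theta^1,a-b\rangle,\dots,\langle\theta^m,a-b\rangle$ exists and is positive. In round $t$ the agent sees $\mathcal D_t$ and plays $x_t\in\mathcal D_t$. Let $x_t^*$ be a $\succ$-maximal arm of $\mathcal D_t$. The *tie subspace* of objective $i$ is
$$L^i=\{z:\langle\theta^j,z\rangle=0\text{ for all }j<i\}.$$
The **priority-based regret** charges each error to the first objective in which it occurs:
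$$\widehat R^i(T)=\sum_{t=1}^Tg_t^i(x_t),\qquad g_t^i(x)=\langle\theta^i,x_t^*-x\rangle\,\mathbb I(x_t^*-x\in L^i)\in[0,2].\tag{1}$$
The **general regret** $R^i(T)$ is the same sum without the indicator.

Anonymous (n.d.) proved two bounds for an agent that observes noisy rewards. The first is $\widehat R^i(T)=\widetilde O((dKT)^{2/3})$ for arm sets of size $K$. The second is $R^i(T)=\widetilde O((1+\lambda^{i-1})d\sqrt T)$, provided the agent knows a number $\lambda\ge0$ such that
$$\langle\theta^i,x-x_t^*\rangle\le\lambda\max_{j<i}\langle\theta^j,x_t^*-x\rangle\qquad\text{for all }i\ge2,\ t\le T,\ x\in\mathcal D_t.\tag{2}$$
That paper asks whether the square-root rate can be had without $\lambda$. Rewards alone cannot give it uniformly over instances, because they do not separate an exact tie from a small gap. The priority-based regret is then $\Omega(T^{2/3})$ (Hüyük & Tekin, 2021).

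In applications, however, the priorities belong to someone who can compare options. We ask what can be learned from that person, and consider two models in which no reward is observed.

- **Choice feedback.** After playing $x_t$, the agent sees $x_t^*$.
- **Comparison feedback.** Each $\mathcal D_t$ has at most $K$ arms and a hidden ranking, a strict total order that extends $\succ$ and is fixed in advance. The agent plays two arms $x_t,x_t'$, possibly equal. It sees the bit "$x_t$ is ranked above $x_t'$", flipped independently with a known probability $\nu<1/2$. Both arms are charged, so here $\widehat R^i(T)=\sum_t\big(g_t^i(x_t)+g_t^i(x_t')\big)$.

With changing arm sets, even noiseless preferences cannot be predicted. By bisecting ever smaller gaps in the first objective, an instance can make every answer look like a coin flip. These errors are cheap, but an error on an exact tie can cost a constant in the second objective. The agent must therefore be right on the ties without being told which rounds they are.

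We show that this is possible, and find its price.

| Feedback | Upper bound on $\widehat R^i$, without $\lambda$ | Lower bound |
|---|---|---|
| Rewards (earlier work) | $\widetilde O((dKT)^{2/3})$ | $\Omega(T^{2/3})$ |
| Comparisons, fixed $\nu$ | $\widetilde O(\sqrt{dKT})$, Theorem 2 | $\Omega(\sqrt{dKT})$ for $d\ge5$, $T\ge dK$, Theorem 3 |
| Choices, compact arm sets | $O(d\log T)$, Theorem 1 | $\Omega(d\log T)$ for $d\ge13$, $T\ge d^2$, Theorem 4 |

In particular, seeing the best arm in about $\sqrt T$ random rounds gives expected priority-based regret $\widetilde O(d\sqrt T)$. If (2) holds, the same algorithm has expected general regret $O((1+\lambda)^{i-1}d\sqrt T)$ without knowing $\lambda$ (Corollary 1).

A second objective also changes what an algorithm must do. Estimating the objectives and then optimizing them gives linear regret (Proposition 3), and under a standard cryptographic assumption no efficient method comes close to our bounds (Theorem 5).

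Three ideas drive the proofs: filters that guess the tie subspace, an information inequality for random rankings, and an embedding that hides arbitrary labels in the first objective.

## 2 RELATED WORK

We review lexicographic bandits and then learning from preferences. Norms are Euclidean, and $[n]=\{1,\dots,n\}$.

### 2.1 LEXICOGRAPHIC BANDITS

The algorithms of Hüyük & Tekin (2021) and Anonymous (n.d.) discard arms one objective at a time. Without $\lambda$, they keep every arm joined to the leader by overlapping confidence intervals. With $\lambda$, the latter paper widens the tolerance from one objective to the next. Later work treats Lipschitz rewards (Xue et al., 2025), best arm identification (Xue et al., 2026a) and low-rank models (Xue et al., 2026b). These papers use reward feedback, which is incomparable with ours: a preference reveals the sign of an arbitrarily small gap but not its size. Hüyük et al. (2022) infer lexicographically ordered rewards from preference data. We know of no earlier regret bound for unknown lexicographic linear objectives under either of our feedback models.

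### 2.2 LEARNING FROM PREFERENCES

For $m=1$, choice feedback is online inverse linear optimization (Bärmann et al., 2017). Its regret was reduced from $O(d\log T)$ (Gollapudi et al., 2021) to $O(d)$ with an efficient algorithm (Cai et al., 2026) and to the optimal $O(\sqrt d)$ (Sakaue, 2026), which is also attainable efficiently (Gupta et al., 2026). Theorems 4 and 5 show that neither the independence of $T$ nor the efficiency extends to two objectives.

Comparison feedback is a dueling bandit (Yue et al., 2012) with the noise model of Feige et al. (1994). Results for contextual duels typically assume a utility with a smooth link (Saha, 2021), or an online regression oracle for the preference probabilities (Saha & Krishnamurthy, 2022). The bisection example rules out such an oracle here.

We borrow several tools.

- Our filters are sleeping experts (Freund et al., 1997; Blum & Lykouris, 2020), indexed by update times as in Ben-David et al. (2009). A vote among $T^{\Theta(d)}$ tests is already known for one objective; see the discussion in Cai et al. (2026).
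- We turn an information inequality (Russo & Van Roy, 2016) into an algorithm by the method of Lattimore & György (2021). One step of our inequality resembles the rank counting of Huang et al. (2013).
- The lower bounds use geometrically weighted squares as in Kane et al. (2017), the recursion of Erdős & Szekeres (1935), and lattice decryption as a hard prediction task (Klivans & Sherstov, 2009).

## 3 ALGORITHMS

A tie subspace cannot be discretized, since an arbitrarily small perturbation destroys the ties. We describe it instead by pointing to at most $d$ observed vectors.

Each algorithm has a *stream* of vectors $z_1,\dots,z_N$, revealed in order as play proceeds. For $1\le k\le\lceil\log_2T\rceil+1$, put $\delta_k=2^{1-k}$. Let $V_k$ be a $(\delta_k/4)$-net of the unit ball with $|V_k|\le(1+8/\delta_k)^d\le2^{d(k+3)}$.

A **filter** is a triple $h=(J,k,v)$. Here $v\in V_k$, and $J$ is either a subset of $[N]$ of size at most $d$ or the symbol $\star$. Let $S_t(J)$ be the span of those $z_j$, $j\in J$, that are revealed before the agent acts in round $t$, and let $S_t(\star)=\mathbb R^d$. For $a,b\in\mathcal D_t$, the filter **claims that $a$ beats $b$** if
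$$a-b\in S_t(J)\quad\text{and}\quad\langle v,a-b\rangle>\delta_k/2.\tag{3}$$
It **vetoes** $b$ if it claims that some arm beats $b$.

Give $(J,k,v)$ the weight $2^{-k-1}/|V_k|$, multiplied by $(N+1)^{-d}$ when $J\ne\star$. These weights sum to at most one. Scale them up to a probability vector $w_1$, and write
$$G(N)=2d\log_2(N+1)+10d+6.$$

**Proposition 1** *For every stream and every objective $i$, there are filters $h_k^i=(J^i,k,v_k^i)$, one for each $k$, with the following properties.*

1. *If $h_k^i$ claims that $a$ beats $b$, then $a\succ b$.*
2. *$S_t(J^i)$ is the span of the revealed stream vectors that lie in $L^i$.*
3. *If $a-b\in S_t(J^i)$ and $\langle\theta^i,a-b\rangle>\delta_k$, then $h_k^i$ claims that $a$ beats $b$.*
4. $\sum_k\delta_k\log_2(1/w_1(h_k^i))\le G(N)$.

### 3.1 WARM-UP: CHOICE FEEDBACK

The stream is $z_t=x_t^*-x_t$, so $N=T$. The agent plays the arm with the least veto weight. A filter that vetoed the played arm but not the optimal one doubles its weight, at the expense of filters that vetoed the optimal arm.

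---
**Algorithm 1** Least Veto

For $t=1,\dots,T$:

1. For $x\in\mathcal D_t$, let $W_t(x)$ be the total $w_t$-weight of the filters that veto $x$.
2. Play a minimizer $x_t$ of $W_t$ and observe $x_t^*$.
3. Set $w_{t+1}(h)=w_t(h)\big(1+\mathbb I(h\text{ vetoes }x_t)-\mathbb I(h\text{ vetoes }x_t^*)\big)$.
---

A minimizer exists because $W_t$ takes finitely many values.

**Theorem 1** *Under choice feedback, for all compact arm sets and all $i\in[m]$, Algorithm 1 satisfies*
$$\widehat R^i(T)\le2d\log_2(T+1)+12d+7.$$
*If (2) holds for some $\lambda$, which the algorithm is not given, then also*
$$R^i(T)\le\sum_{t=1}^T\max\{0,\langle\theta^i,x_t^*-x_t\rangle\}\le(10d+7)(1+\lambda)^{i-1}.$$

**Corollary 1** *Suppose $x_t^*$ is shown only with probability $\varepsilon$, independently in each round and after the agent acts. Run Algorithm 1, leaving its state unchanged in the other rounds. Both bounds of Theorem 1 then hold in expectation, multiplied by $1/\varepsilon$.*

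**Remark:** The first bound of Theorem 1 is the main one. The second is a by-product, since (2) lets us reduce to one objective. Taking $\varepsilon=T^{-1/2}$ gives the $d\sqrt T$ rate sought by Anonymous (n.d.), with about $\sqrt T$ consultations in place of the rewards and the knowledge of $\lambda$.

### 3.2 MAIN ALGORITHM: COMPARISON FEEDBACK

Now the stream lists the differences of all ordered pairs in $\mathcal D_t$ at the start of round $t$. We pad it with zeros so that $N=K^2T$.

The update of Algorithm 1 is no longer available. The claims of different filters can form a long cycle with a single false claim, and one noisy bit rarely exposes it. The next result says that some arm is nevertheless safe to play unless some comparison is informative.

Call a ranking $\pi$ *compatible* with $h$ if it agrees with all current claims of $h$. Let $\mathrm{top}(\pi)$ be its highest arm, and put
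$$\rho=\frac{9K(1+\ln K)}{(1-2\nu)^2}.$$

**Proposition 2** *Let $(h,\pi)$ be any random compatible pair on a set of between $2$ and $K$ arms. For an ordered pair $e$ of distinct arms, let $Y_e$ be the noisy comparison bit under $\pi$. Then some arm $b$ satisfies*
$$\Pr\big(h\text{ claims that }\mathrm{top}(\pi)\text{ beats }b\big)\le\rho\max_eI(h;Y_e),$$
*where $I$ is mutual information in nats.*

A **plan** is a tuple $(b,e,w^0,w^1)$. It consists of an arm, an ordered pair of distinct arms, and two strictly positive probability vectors on the filters, one for each possible answer.

---
**Algorithm 2** Planned Duels

Set $\varepsilon=\min\{1,\sqrt{\rho\,G(K^2T)/T}\}$. If $|\mathcal D_t|=1$, play the only arm and keep the weights. In every other round:

1. Find a finitely supported distribution over plans such that, for every compatible $(h,\pi)$,
$$\mathbb E\left[\mathbb I\big(h\text{ claims that }\mathrm{top}(\pi)\text{ beats }b\big)-\rho\ln\frac{w^{Y_e}(h)}{w_t(h)}\right]\le\frac1T.\tag{4}$$
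The expectation is over the plan and over $Y_e$ under $\pi$.
2. Draw a plan $(b_t,e_t,w^0,w^1)$.
3. With probability $\varepsilon$, play $e_t$, observe $y$, and set $w_{t+1}=w^y$. Otherwise play $(b_t,b_t)$ and set $w_{t+1}=w_t$.
---

Lemma 1 in Appendix D shows that step 1 is always feasible.

**Theorem 2** *Under comparison feedback with known $\nu<1/2$, for all $i\in[m]$, Algorithm 2 satisfies*
$$\mathbb E\widehat R^i(T)\le6+6\sqrt{\rho\,G(K^2T)\,T}=\widetilde O\left(\frac{\sqrt{dKT}}{1-2\nu}\right).$$

**Remark:** The bound is the same for the last objective as for the first, and (2) is not assumed. The square root comes from paying for the compared arms. If the agent may ask one free comparison per round and is charged only for $b_t$, then (10) with $\varepsilon=1$ gives expected regret $\widetilde O(dK)$ for fixed $\nu$.

## 4 LOWER BOUNDS

All results in this section allow randomized algorithms. They use $m=2$ and arm sets fixed before play. The first two match Theorems 2 and 1.

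**Theorem 3** *Let $d\ge5$, $K\ge2$, $T\ge dK$ and $0\le\nu<1/2$. Under comparison feedback, every algorithm has an instance with $\mathbb E\widehat R^2(T)\ge\sqrt{dKT}/512$.*

**Theorem 4** *Let $d\ge13$ and $T\ge d$. Under choice feedback, every algorithm has an instance with at most two arms per round and*
$$\mathbb E\widehat R^2(T)\ge\frac14\left\lfloor\frac{d-1}{12}\right\rfloor\left\lfloor\log_4\frac Td\right\rfloor.$$

**Remark:** By Theorem 3, a polynomial dependence on $K$ is necessary even in dimension five. By Theorem 4, the second objective can have unbounded regret in fixed dimension, while Theorem 1 keeps that of the first at $O(d)$.

Next we show that simpler algorithms cannot replace ours. Call an agent *plug-in* if, before seeing $\mathcal D_t$, it fixes a finite list of estimated objective vectors, and then plays a lexicographic maximizer for that list, breaking remaining ties uniformly at random.

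**Proposition 3** *Under choice feedback, every plug-in agent has an instance with $d=5$, two arms per round and $\mathbb E\widehat R^2(T)\ge T/16$.*

For general algorithms we use the following assumption.

**Learning with Errors (LWE).** There are a modulus $2\le q(n)\le\mathrm{poly}(n)$ and an integer error distribution, with $\Pr(|e|\ge q/8)$ negligible in $n$, such that the following holds. For a uniform secret $s\in\mathbb Z_q^n$, no randomized polynomial-time algorithm distinguishes, with constant advantage, polynomially many independent samples $(a,\langle s,a\rangle+e\bmod q)$, $a$ uniform, from uniform samples.

This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009).

**Theorem 5** *Assume LWE and fix $c\ge1$. No algorithm with running time polynomial in $d$, $T$ and the bit length of the arms guarantees $\mathbb E\widehat R^2(T)\le c\,d^cT^{1-1/c}$ on all instances with two rational arms per round. This holds for choice feedback, and for comparison feedback with any fixed rational $\nu$.*

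**Remark:** The reduction uses coordinates with $O(T)$ bits. We claim no hardness for arms of bounded precision.

## 5 CONCLUSION AND FUTURE WORK

Preferences make any number of lexicographic linear objectives learnable without a trade-off assumption. In the stated ranges of $d$ and $T$, the minimax priority-based regret is $\widetilde\Theta(\sqrt{dKT})$ from comparisons with a known constant flip rate, and $\Theta(d\log T)$ from choices. Under LWE, neither rate is attainable in polynomial time.

We have not treated comparison noise whose rate is unknown or depends on the pair. The minimax rate when rewards and preferences are both observed is also open, since our lower bounds use the absence of rewards.

## REFERENCES

Anonymous. Multiobjective stochastic linear bandits under lexicographic ordering. Manuscript, n.d.

A. Bärmann, S. Pokutta, O. Schneider. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.

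S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.

Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.

U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

A. Gupta et al. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

H. Huang, J. Ma, A. Shapira, B. Sudakov, R. Yuster. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. *Combinatorics, Probability and Computing*, 2013.

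A. Hüyük, C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.

A. Hüyük, W. Zame, M. van der Schaar. Inferring lexicographically-ordered rewards from preferences. *AAAI*, 2022.

K.-W. Jee, D. McShan, B. Fraass. Lexicographic ordering: Intuitive multicriteria optimization for IMRT. *Physics in Medicine and Biology*, 2007.

D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

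A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.

S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, Q. Zhang. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 2025.

B. Xue, Y. Wan, Z. Lu, Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. *AAAI*, 2026a.

B. Xue, J. Cheng, H. Jing, H. Li, S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. *JCSS*, 2012.

## A PROOF OF PROPOSITION 1

Let $J^i$ consist of the indices $j$ for which $z_j$ lies in $L^i$ but outside the span of the earlier stream vectors in $L^i$. These vectors are linearly independent, so $|J^i|\le d$. The revealed vectors form a prefix of the stream, which gives property 2.

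Choose $v_k^i\in V_k$ within $\delta_k/4$ of $\theta^i$. Two arms are at distance at most $2$, so
$$|\langle v_k^i-\theta^i,a-b\rangle|\le\delta_k/2.$$
This gives property 3. It also shows that a claim implies $\langle\theta^i,a-b\rangle>0$. Since $a-b\in S_t(J^i)\subseteq L^i$, property 1 follows.

Finally,
$$\log_2(1/w_1(h_k^i))\le1+k+d(k+3)+d\log_2(N+1).$$
Property 4 follows from $\sum_k\delta_k\le2$ and $\sum_kk\delta_k\le4$. For filters with $J=\star$, the same calculation gives $10d+6$ in place of $G(N)$. $\square$

## B PROOF OF THEOREM 1 AND COROLLARY 1

The numbers $\delta_k$ halve from $1$ to at most $1/T$. Hence every $g\in[0,2]$ satisfies
$$g\le\frac1T+\sum_k\delta_k\,\mathbb I(g>\delta_k).\tag{5}$$

In round $t$ the total weight changes by $W_t(x_t)-W_t(x_t^*)\le0$. All weights stay nonnegative, so none exceeds one. A filter that never vetoes $x_t^*$ doubles whenever it vetoes $x_t$. Such a filter therefore satisfies
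$$\#\{t:h\text{ vetoes }x_t\}\le\log_2(1/w_1(h)).\tag{6}$$

**Priority-based regret.** By property 1 of Proposition 1, inequality (6) applies to each $h_k^i$. Suppose $g_t^i(x_t)>\delta_k$ and $t\notin J^i$. Then $z_t\in S_t(J^i)$, and $h_k^i$ vetoes $x_t$ by property 3. So (5) gives
$$\widehat R^i(T)\le1+\sum_k\delta_k\left(d+\log_2\frac1{w_1(h_k^i)}\right)\le1+2d+G(T).$$

**General regret.** Fix $i$ and $x\in\mathcal D_t$. Write $\Delta^j=\langle\theta^j,x_t^*-x\rangle$ and $\Delta_+^j=\max\{0,\Delta^j\}$. From (2) and $\Delta^1\ge0$,
$$\Delta^l\ge\Delta_+^l-\lambda\sum_{j<l}\Delta_+^j\qquad\text{for all }l.$$
Set $c_i=1$ and $c_j=\lambda\sum_{l=j+1}^ic_l$ for $j<i$. Then $\sum_{l\le i}c_l=(1+\lambda)^{i-1}$, and the last display gives $\sum_{l\le i}c_l\Delta^l\ge\Delta_+^i$.

Thus $\phi=(1+\lambda)^{1-i}\sum_{l\le i}c_l\theta^l$ lies in the unit ball, and $x_t^*$ maximizes $\langle\phi,\cdot\rangle$ over $\mathcal D_t$. Take $v\in V_k$ within $\delta_k/4$ of $\phi$. The filter $(\star,k,v)$ never vetoes $x_t^*$, and it vetoes $x_t$ whenever $\langle\phi,x_t^*-x_t\rangle>\delta_k$. By (5) and (6),
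$$\sum_t\langle\phi,x_t^*-x_t\rangle\le10d+7.$$
Multiplying by $(1+\lambda)^{i-1}$ proves the second bound. For $i=1$, this argument does not use (2).

**Corollary 1.** The rounds with feedback form a run of length at most $T$, so Theorem 1 bounds the sums over those rounds. Each summand is independent of the coin that decides whether its round has feedback. The expected sum over all rounds is therefore $1/\varepsilon$ times the expected sum over rounds with feedback. $\square$

## C PROOF OF PROPOSITION 2

For distinct arms $a,a'$, let $p(a,a')$ be the probability that $\pi$ ranks $a$ above $a'$. Let $p_h(a,a')$ be the same probability given $h$. Put
$$\mu(a)=\min_{a'\ne a}p(a,a'),\qquad V=\frac{\max_eI(h;Y_e)}{2(1-2\nu)^2}.$$
Let $r(a)$ be the number of arms ranked below $a$. We choose $b$ to maximize
$$\mathbb E\,r(b)+K\mu(b).$$

**Step 1: consequences of the choice of $b$.** For $a\ne b$ we have $\mathbb E[r(b)-r(a)]\le Kp(b,a)$ and $\mu(b)\le p(b,a)$. Maximality of $b$ gives
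$$\mu(a)\le2p(b,a),\qquad\mathbb E[r(a)-r(b)]\le K\mu(b).\tag{7}$$

List the other arms as $a_1,a_2,\dots$ so that $p_j=p(b,a_j)$ is nondecreasing. Fix $j$, and let $Z$ count the arms among $a_1,\dots,a_j$ that are ranked below $b$. The other $j-Z$ have distinct ranks above that of $b$. Therefore
$$\sum_{l\le j}\big(r(a_l)-r(b)\big)\ge\frac{(j-Z)^2}2-KZ\ge\frac{j^2}2-2KZ.$$
Take expectations and use (7), $\mathbb EZ\le jp_j$ and $\mu(b)\le p_j$. We obtain $jKp_j\ge j^2/2-2Kjp_j$, that is,
$$p_j\ge\frac j{6K}.\tag{8}$$

**Step 2: consequences of small information.** Given $h$, the bit $Y_{(a,a')}$ has mean $\nu+(1-2\nu)p_h(a,a')$. Pinsker's inequality gives $\mathbb E\big(p_h(a,a')-p(a,a')\big)^2\le V$. By Cauchy–Schwarz, every event $A$ determined by $h$ satisfies
$$\big|\Pr(A,\ a\text{ above }a')-\Pr(A)\,p(a,a')\big|\le\sqrt{\Pr(A)V}.\tag{9}$$

Fix $a\ne b$, and let $A$ be the event that $h$ claims that $a$ beats $b$. On $A$, compatibility forbids $b$ from being above $a$. Applying (9) to the pair $(b,a)$ gives $\Pr(A)\le V/p(b,a)^2$.

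Now apply (9) to a pair $(a,a')$ attaining $\mu(a)$. If $a$ is the top arm, it is above $a'$. With (7), this gives
$$\Pr(A,\ \mathrm{top}(\pi)=a)\le\Pr(A)\mu(a)+\sqrt{\Pr(A)V}\le\frac{3V}{p(b,a)}.$$

**Step 3: summation.** A filter never claims that $b$ beats itself. Summing over $a\ne b$ and using (8), the probability in the proposition is at most
$$18KV\sum_{j<K}\frac1j\le18K(1+\ln K)V=\rho\max_eI(h;Y_e).\qquad\square$$

## D PROOF OF THEOREM 2

**Lemma 1** *For every strictly positive probability vector $w_t$, some finitely supported distribution over plans satisfies (4).*

**Proof.** Let $\Omega$ be the finite set of compatible pairs. Each plan has a cost vector in $\mathbb R^\Omega$, given by the left side of (4). Suppose the convex hull of these vectors misses the set of vectors whose coordinates are all at most $1/T$. A separating hyperplane has a nonnegative normal. So there is a distribution $P$ on $\Omega$ under which every plan has mean cost at least $1/T$.

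Apply Proposition 2 to $P$. Take its arm $b$ and a pair $e$ maximizing $I(h;Y_e)$. For small $\xi>0$, set
$$w^y(h)=(1-\xi)P(h\mid Y_e=y)+\xi w_t(h),$$
or $w^y=w_t$ if the answer $y$ has probability zero. Let $P_H$ be the marginal law of $h$. Then
$$\mathbb E_P\ln\frac{w^{Y_e}(h)}{w_t(h)}\ge\ln(1-\xi)+I(h;Y_e)+\mathrm{KL}(P_H\|w_t).$$
The mean cost of this plan is at most $-\rho\ln(1-\xi)$. This is below $1/T$ for small $\xi$, a contradiction. $\square$

The arm sets are fixed in advance, so the filters $h_k^i$ of Proposition 1 are not random. In each round they are compatible with the true ranking, whose top arm we take as $x_t^*$. The vector $x_t^*-b_t$ is already in the stream when the agent acts. Hence $g_t^i(b_t)>\delta_k$ implies that $h_k^i$ claims that $x_t^*$ beats $b_t$.

The weights are updated with probability $\varepsilon$, so (4) gives
$$\Pr\big(g_t^i(b_t)>\delta_k\big)\le\frac1T+\frac\rho\varepsilon\,\mathbb E\ln\frac{w_{t+1}(h_k^i)}{w_t(h_k^i)}.$$
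This also holds in rounds with one arm, where $b_t$ is that arm. Sum over $t$ and use $w_{T+1}\le1$. By (5) and property 4,
$$\mathbb E\sum_tg_t^i(b_t)\le3+\frac\rho\varepsilon\,G(K^2T).\tag{10}$$

A round that plays $e_t$ costs at most $4$, and any other round costs $2g_t^i(b_t)$. Thus
$$\mathbb E\widehat R^i(T)\le4\varepsilon T+6+\frac{2\rho}\varepsilon\,G(K^2T).$$
If $\varepsilon<1$, this is the stated bound. If $\varepsilon=1$, then $T\le\rho\,G(K^2T)$ and the trivial bound $4T$ suffices. $\square$

## E PROOF OF THEOREM 3

Put
$$B=\left\lfloor\frac{d-1}4\right\rfloor,\qquad n=\left\lfloor\sqrt{\frac T{B(K-1)}}\right\rfloor\ge1,\qquad\ell=n(K-1).$$
There are $B$ blocks, each with $n$ phases of $\ell$ rounds. They use at most $T$ rounds, and the remaining rounds have $\mathcal D_t=\{0\}$.

**Arms.** Reserve one coordinate vector $e_0$ and four further coordinates for each block. Let $M=2(n^2+K^2)+1$. In phase $s$ of a block, the arms are
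$$a_0=\tfrac12e_0,\qquad a_k=-\tfrac12e_0+\gamma M^k(1,s,k,s^2+k^2),\quad k\in[K-1].$$
The last vector occupies the block's coordinates, and $\gamma>0$ is small enough to keep all arms in the unit ball.

**Rankings.** The default ranking is $a_0,a_1,\dots,a_{K-1}$, from best to worst. A *null* block uses it in every phase. A block *marked* at $(s^*,k^*)\in[n]\times[K-1]$ does the same, except that $a_{k^*}$ moves to the top in phase $s^*$.

For any assignment of these states to the blocks, we give two instances that produce these rankings. In both, $\theta^1$ has no $e_0$ component, so $\langle\theta^1,a_0\rangle=0$. Let $E=(s-s^*)^2+(k-k^*)^2$, which is linear in $(1,s,k,s^2+k^2)$. Let $u$ be the normalized sum of the first coordinate vectors of the blocks. The table gives $\langle\theta^1,a_k\rangle$ for $k\ge1$, up to a positive factor that ensures $\|\theta^1\|\le1$.

| Instance | Null block | Marked block | $\theta^2$ |
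|---|---|---|---|
| $+$ | $0$ | $-M^k(E-\frac12)$ | $(e_0-u)/2$ |
| $-$ | $-M^k$ | $-M^kE$ | $-e_0$ |

Away from the mark, $E$ and $E-\frac12$ lie in $[\frac12,n^2+K^2]$. By the choice of $M$, the values there are negative and strictly decreasing in $k$. In instance $+$, the marked arm wins on the first objective, and $\theta^2$ gives null blocks the default ranking. In instance $-$, the marked arm ties with $a_0$ and wins on the second objective. So both instances produce the prescribed rankings.

**Charges.** Call a round *charged* in either of two cases.

- It lies in a null block and the agent plays a pair other than $(a_0,a_0)$. This costs at least $1/2$ in objective 2 of instance $+$.
- It lies in a marked phase and the agent plays $(a_0,a_0)$. This costs $2$ in objective 2 of instance $-$.

The two instances give the same feedback. The sum of their expected regrets is therefore at least half the expected number of charged rounds.

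Draw the block states independently: null with probability $1/2$, and otherwise marked at one of the $\ell$ positions, chosen uniformly. Fix a block, and condition on the other states, the agent's randomness and the flips. Let $Q$ be the number of charged rounds in this block when it is null.

If $Q\ge\ell/8$, the block has at least $\ell/16$ expected charges. Otherwise, the null run plays arms at no more than $2Q<\ell/4$ of the $\ell$ positions. A mark at any other position leaves the run in this block unchanged, and so causes at least $7\ell/8$ charges. The expectation is then at least $\frac12\cdot\frac34\cdot\frac{7\ell}8\ge\frac\ell{16}$.

Some assignment and one of its two instances thus have $\mathbb E\widehat R^2(T)\ge B\ell/64$. Since $B\ge d/8$ and $K-1\ge K/2$,
$$B\ell\ge\tfrac12\sqrt{B(K-1)T}\ge\tfrac18\sqrt{dKT}.\qquad\square$$

## F PROOF OF THEOREM 4

We need two lemmas. The first shows that, away from ties, the first objective can produce arbitrary labels.

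**Lemma 2** *Let $f_1,\dots,f_{T'}$ lie in the unit ball of $\mathbb R^n$, and let $y_1,\dots,y_{T'}\in\{\pm1\}$. Define*
$$\tau_t=\sum_{s<t}y_s2^{-s},\qquad z_t=\tfrac12(1,f_t,-\tau_tf_t)\in\mathbb R^{2n+1},\qquad\mathcal D_t=\{z_t,-z_t\}.$$
*Suppose $\langle u,f_t\rangle\ge0$ for all $t$, and all rounds with $\langle u,f_t\rangle=0$ have the same label $\beta$. Then there are $\theta^1,\theta^2$ in the unit ball for which $x_t^*=y_tz_t$ in every round, and*
$$\sum_tg_t^2(x_t)=\#\{t:\langle u,f_t\rangle=0,\ x_t\ne x_t^*\}.$$

**Proof.** The arms lie in the unit ball because $|\tau_t|<1$. Put $\tau=\tau_{T'+1}$. The number $\tau-\tau_t=\sum_{s\ge t}y_s2^{-s}$ has sign $y_t$. Take $\theta^1=\gamma(0,\tau u,u)$ with small $\gamma>0$, and $\theta^2=(\beta,0,0)$. Then
$$\langle\theta^1,z_t\rangle=\tfrac\gamma2\langle u,f_t\rangle(\tau-\tau_t).$$
If $\langle u,f_t\rangle>0$, the arm $y_tz_t$ wins on the first objective, so $g_t^2=0$. Otherwise the arms tie there, and $y_tz_t$ wins on the second objective by exactly $1$. $\square$

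The second lemma concerns a game in the plane. A builder names points one at a time, and an opponent labels each with a sign. A line has *type* $(\beta,k)$ if at least $k$ of the named points lie on it and all named points on it have label $\beta$. We count a line as parallel to itself.

**Lemma 3** *Let $k,l\ge0$, let $P$ be a finite set of points, and let $\mathcal L$ be a finite set of lines. Using fewer than $2^{k+l}$ points, none on a line of $\mathcal L$, the builder can obtain a line of type $(+,k)$ or $(-,l)$ that misses $P$ and is parallel to no line of $\mathcal L$.*

**Proof.** We use induction on $k+l$. If $k=0$ or $l=0$, name no points and take a generic line.

Otherwise, run the strategy for $(k-1,l)$ to obtain a line $\Lambda_1$. We are done unless it has type $(+,k-1)$. In that case, add to $P$ the points named so far and the intersections of $\Lambda_1$ with the lines of $\mathcal L$. Add $\Lambda_1$ to $\mathcal L$.

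Run the strategy for $(k,l-1)$ with the enlarged sets to obtain $\Lambda_2$. Neither line contains a point from the other run. We are done unless $\Lambda_2$ has type $(-,l-1)$. In that case, name the point $\Lambda_1\cap\Lambda_2$. It lies on no line of the original $\mathcal L$, because $\Lambda_2$ misses the enlarged $P$. The label $+$ gives $\Lambda_1$ type $(+,k)$, and the label $-$ gives $\Lambda_2$ type $(-,l)$.

At most $2(2^{k+l-1}-1)+1<2^{k+l}$ points were named. $\square$

Fix an algorithm. Put $B=\lfloor(d-1)/12\rfloor$ and $k=\lfloor\log_4(T/d)\rfloor$. Play $B$ successive games of Lemma 3 with $l=k$, using one round per point. This takes at most $T$ rounds, and the rest have $\mathcal D_t=\{0\}$.

Give each game its own six coordinates of $\mathbb R^{6B}$. For a named point $(\xi,\zeta)$, let $f_t$ be $(1,\xi,\zeta,\xi^2,\xi\zeta,\zeta^2)$, normalized and placed in those coordinates. Form $\mathcal D_t$ as in Lemma 2. It depends only on earlier labels.

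Choice feedback does not depend on the agent's actions. The probability that it plays $z_t$ is therefore determined by the sequence built so far. Choose $y_t$ so that $\Pr(x_t\ne y_tz_t)\ge1/2$, and reveal $y_tz_t$. This defines one nonrandom sequence.

At least $B/2$ of the games end with a line of type $(\beta,k)$ for a common sign $\beta$. In the coordinates of each such game, let $u$ hold the coefficients of the square of an affine function whose zero set is that line. In the other games, let $u$ represent the constant function $1$. Lemma 2 applies, and at least $Bk/2$ rounds have $\langle u,f_t\rangle=0$. Hence $\mathbb E\widehat R^2(T)\ge Bk/4$. $\square$

## G PROOF OF PROPOSITION 3

Draw independent uniform signs $\beta_t,y_t$, and define $\tau_t$ and $\tau$ as in Lemma 2. Let $f_t=(1,0)$ if $\beta_t=1$, and $f_t=(0,1)$ otherwise. Put
$$z_t=\tfrac12(\beta_t,\ y_tf_t,\ -y_t\tau_tf_t)\in\mathbb R^5,\qquad\mathcal D_t=\{z_t,-z_t\}.$$

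For each sign $\beta$, consider the instance $\theta^1=\frac12(0,\tau u,u)$, $\theta^2=(\beta,0,0)$. Here $u=(0,1)$ if $\beta=1$, and $u=(1,0)$ otherwise. When $\beta_t\ne\beta$, the arm $z_t$ wins on the first objective. When $\beta_t=\beta$, the arms tie there and $z_t$ wins on the second by $1$. So both instances reveal $z_t$ in every round, and their values of $\widehat R^2$ sum to the number of mistakes.

Given the past and the agent's estimate, $z_t$ has four equally likely values, which sum to zero. The vectors that are lexicographically positive for the estimate are closed under addition and exclude zero. At least one of the four values is therefore not positive, and on it the agent errs with probability at least $1/2$. The expected number of mistakes is at least $T/8$. Some realization of the signs and some $\beta$ then give $\mathbb E\widehat R^2(T)\ge T/16$. $\square$

## H PROOF OF THEOREM 5

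With two arms, choice feedback lets us simulate any comparison, and the regret of the first arm played is at most that of the pair. It thus suffices to rule out such an algorithm for choice feedback. Suppose one exists. Put
$$d=2(n+2)^2+1,\qquad T=\left\lceil\big(8c\,d^c(2nq^2+1)\big)^c\right\rceil.$$
Both are polynomial in $n$.

We are given $T$ samples $(a_t,b_t)$, with residues represented in $\{0,\dots,q-1\}$. Draw independent uniform signs $y_t$ and set
$$b_t'=b_t+\lfloor q/2\rfloor\,\mathbb I(y_t=1)\bmod q,\qquad v_t=(a_t,b_t',1),\qquad f_t=\frac{v_t\otimes v_t}{(n+2)q^2}.$$
Then $\|f_t\|\le1$. Run the algorithm on the arm sets of Lemma 2, revealing $y_tz_t$ after round $t$. Output $1$ if it errs in a uniformly random round. This takes polynomial time and does not use the secret.

**Uniform samples.** The sign $y_t$ is independent of $\mathcal D_t$ and of the past. The output is $1$ with probability $1/2$.

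**LWE samples.** Except with negligible probability, all errors satisfy $|e_t|<q/8$. Condition on such samples and on the signs. The integer $n_t=b_t'-\langle s,a_t\rangle$ lies in $[-nq^2,nq^2]$, and
$$n_t\equiv e_t+\lfloor q/2\rfloor\,\mathbb I(y_t=1)\pmod q.$$
Two errors differ by less than $q/4\le\lfloor q/2\rfloor$. So rounds with the same $n_t$ have the same label.

For an integer $j$, let $u_j=(-s,1,-j)\otimes(-s,1,-j)$. Then
$$\langle u_j,f_t\rangle=\frac{(n_t-j)^2}{(n+2)q^2}.$$
By Lemma 2, for each $j$ the same input sequence comes from a valid instance whose $\widehat R^2$ counts the mistakes in rounds with $n_t=j$. Summing the assumed guarantee over $j$, the expected number of mistakes is at most
$$(2nq^2+1)\,c\,d^cT^{1-1/c}\le T/8.$$
The output is $1$ with probability at most $1/8+o(1)$. The two cases are distinguished with constant advantage, contradicting LWE. $\square$
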